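\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{\bf A short proof of the error bound for the Expected Threat model in football}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-40pt}

\begin{abstract}
Football clubs value on-ball actions with the Expected Threat model, whose scoring probabilities have to be estimated from data. Van Arem, S\"ohl, Bruinsma and Jongbloed stated a bound on the largest error of these estimates. The usual route to such a bound controls the inverse of a linear system, the error in the transition matrix and the error in the goal probabilities separately. In this study, the bound is proved by inspecting one step of the estimated model at a fixed threshold, so that only a scalar tail bound is needed. The proof gives the stated confidence level, has a smaller logarithmic factor, and dispenses with the assumption that the estimated transition matrix has norm below one. When the actions observed in a state are independent, the same lines show that the leading term of the bound can be deleted.
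\end{abstract}

\section{Introduction}
Few actions in a football match are shots, so most of them have to be judged by the chances they help to create. The Expected Threat model \cite{Rudd2011,Singh2018} does this by attaching a scoring probability to each of $M$ zones of the pitch. Van Arem et al.\ \cite{VanArem2025} studied how the accuracy of these probabilities depends on $M$, and their way of choosing the zones has since been used in handball \cite{Broermann2026}. Their Theorem~1 bounds the maximal estimation error. It is presented there as a summary, without proof.

Bounds of this type are usually derived from a perturbation estimate, known in reinforcement learning as the simulation lemma \cite{KearnsSingh2002,LobelParr2024}. However, this passes through the error of the whole transition matrix, which is more than the problem asks for. In discounted models, the detour can be avoided by applying concentration to a fixed value vector \cite{KearnsSingh1999,Azar2013}; see \cite{ZurekChen2026} for a recent development. Pananjady and Wainwright \cite{Pananjady2021} obtain variance-dependent bounds in that setting with a leave-one-out argument. These bounds are logarithmic in $M$, but they use a discount factor shared by the true and the estimated model. In the Expected Threat model, the probability that possession continues is itself estimated.

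The aim of this study is a direct proof of the theorem in \cite{VanArem2025} that controls neither the error of the estimated matrix nor its contraction rate.

\section{Expected Threat}
An action in state $s\in\{1,\dots,M\}$ is a goal with probability $g_s=P(shot|s)\cdot xG(s)$ and a move to $s'$ with probability $T_{s\to s'}$. Otherwise it ends the possession without a goal. The estimates $\hat g_s$ and $\hat T_{s\to s'}$ are the relative frequencies of these outcomes. (In the product defining $\hat g_s$, the number of shots cancels.) Since the outcomes exclude each other, these nonnegative numbers satisfy
\begin{equation}\label{eq:rows}
    g_s+\sum_{s'}T_{s\to s'}\le 1,\qquad \hat g_s+\sum_{s'}\hat T_{s\to s'}\le 1 .
\end{equation}
The true and estimated scoring probabilities, abbreviated $x=xT$ and $\hat x=\widehat{xT}$, satisfy
\begin{equation}\label{eq:model}
    x=g+Tx,\qquad \hat x=\hat g+\hat T\hat x,\qquad x,\hat x\in[0,1]^M .
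\end{equation}
They are the limits of the usual iteration started at zero, which increases and stays in $[0,1]^M$ by \eqref{eq:rows}. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector and the largest absolute row sum of a matrix. Each system in \eqref{eq:model} has no other solution when its matrix has norm below one.

\begin{thm}\label{thm:main}
    Let $0<\alpha<1$ and $\|T\|_\infty<1$. Suppose that each entry of $\hat g$ and $\hat T$ is an average of $N$ independent Bernoulli variables, with the corresponding entry of $g$ or $T$ as its mean. Different entries may depend on each other in any way. Then, with probability at least $1-\alpha$,
    \begin{equation}\label{eq:main}
        \|\widehat{xT}-xT\|_\infty\le\frac{K}{1-\|T\|_\infty}\sqrt{\frac{\log(2M/\alpha)}{2N}},
    \end{equation}
    where $K=M+1$. If the estimates for each state come from $N$ independent actions in that state, then \eqref{eq:main} holds with $K=1$.
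\end{thm}

Because $1\le M\le M^2$, the case $K=M+1$ gives both inequalities of \cite[Theorem~1]{VanArem2025}:
\begin{equation}\label{eq:source}
\begin{split}
    \|\widehat{xT}-xT\|_\infty
    &\le\frac{1}{1-\|T\|_\infty}\left(M\sqrt{\frac{\log(2M^2/\alpha)}{2N}}+\sqrt{\frac{\log(2M/\alpha)}{2N}}\right)\\
    &\le\frac{2M}{1-\|T\|_\infty}\sqrt{\frac{\log(2M^2/\alpha)}{2N}} .
\end{split}
\end{equation}
The assumption $\|\hat T\|_\infty<1$ made there is not required.

\section{Methods}
The idea is to fix a threshold just above the true values. If the estimate crosses it, then a single step of the estimated model, started from the threshold, must already be unusually large. In one dimension, this is the classical way of bounding a sample quantile \cite[Section~2.3.2]{Serfling1980}. It carries over to $M$ dimensions by looking at the state with the largest excess. That step is the discrete maximum principle, whose counterpart in dynamic programming is the comparison of a value function with a supersolution \cite{BertsekasTsitsiklis1991}. Both ideas are standard, and the contribution here is to combine them for this bound.

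The only probabilistic tool is Hoeffding's inequality \cite[Theorem~1 and Section~5]{Hoeffding1963}. Let $Y$ be an average of $N$ independent $[0,1]$-valued variables, or a mean of several such averages, which may depend on each other. Then, for $t>0$,
\begin{equation}\label{eq:hoeffding}
    P(Y-\E Y\ge t)\le e^{-2Nt^2},\qquad P(Y-\E Y\le -t)\le e^{-2Nt^2}.
\end{equation}
Allowing several averages costs nothing. Hoeffding's estimate $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/(8N)}$, $\lambda\in\mathbb{R}$, passes from single averages to their mean by convexity of the exponential, and Markov's inequality with $\lambda=\pm4Nt$ gives \eqref{eq:hoeffding}.

\section{Results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=\|T\|_\infty$, $t=\sqrt{\log(2M/\alpha)/(2N)}$ and $\delta=Kt/(1-\tau)$. Define
\[
    u_s=\min\{x_s+\delta,\,1\},\qquad Z=\hat g+\hat Tu .
\]
The vector $u\in[0,1]^M$ is not random, so \eqref{eq:hoeffding} applies to each $Z_s/K$. For $K=M+1$, this is the mean of the average $\hat g_s$ and the $M$ averages $u_{s'}\hat T_{s\to s'}$. For $K=1$, it is an average over $N$ independent actions, in which a goal counts as $1$, a move to $s'$ as $u_{s'}$, and anything else as $0$. By \eqref{eq:model}, every state satisfies
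\[
    \E Z_s=x_s+\bigl(T(u-x)\bigr)_s\le x_s+\tau\delta .
\]

Suppose that $\hat x$ exceeds $x$ by more than $\delta$ somewhere. Take a state $s$ where $\hat x-u$ attains its maximum $d>0$. Then $u_s<\hat x_s\le1$, so $u_s=x_s+\delta$. The rows of $\hat T$ are nonnegative with sum at most one, so
\[
    Z_s=\hat x_s-\bigl(\hat T(\hat x-u)\bigr)_s\ge\hat x_s-d=x_s+\delta .
\]
Thus one of the $M$ coordinates of $Z$ exceeds its mean by at least $(1-\tau)\delta=Kt$. By \eqref{eq:hoeffding}, this has probability at most $Me^{-2Nt^2}=\alpha/2$.

Underestimation is symmetric. With $u_s=\max\{x_s-\delta,0\}$, every state has $\E Z_s\ge x_s-\tau\delta$. If $\hat x$ falls below $x$ by more than $\delta$ somewhere, then a state minimizing $\hat x-u$ has $u_s>\hat x_s\ge0$ and $Z_s\le u_s=x_s-\delta$. This also has probability at most $\alpha/2$.
\end{proof}

In $K=M+1$, the $M$ comes from estimating $T$ and the $1$ from estimating $g$, in agreement with the attribution of the two terms in \cite{VanArem2025}.

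For comparison, the perturbation argument suggested by the form of \eqref{eq:source} starts from
\[
    \hat x-x=(I-T)^{-1}\bigl((\hat T-T)\hat x+\hat g-g\bigr).
\]
It bounds the inverse, controls all $M^2$ entries of $\hat T-T$, sums them along rows, and treats $\hat g-g$ separately. By \eqref{eq:hoeffding} and union bounds over the entries, the two terms in parentheses in \eqref{eq:source} bound $\|\hat T-T\|_\infty$ and $\|\hat g-g\|_\infty$, each with probability at least $1-\alpha$. This is also elementary, but it yields confidence $1-2\alpha$, so the theorem as stated takes a further step. Exchanging the two models in the identity replaces $\hat x$ on the right by the fixed vector $x$, as in the discounted case. The inverse then becomes the random matrix $(I-\hat T)^{-1}$, which needs its own concentration bound. The proof above has no inverse and no matrix error to bound, and it handles $\hat g$ and $\hat T$ together.

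The fact that $\hat x$ consists of probabilities is built into the model of \cite{VanArem2025}, and the bound is false without it. Take $M=1$, $N=5$ and $g=T=1/2$, and ignore \eqref{eq:rows} by using the same Bernoulli average for $\hat g$ and $\hat T$. With probability $5/32$ both equal $4/5$, and the error is $3$. For $\alpha=1/16$, the bounds in \eqref{eq:source} are below $2.4$.

\section{Rule of thumb}
The case $K=1$ gives a sufficient amount of data for a prescribed accuracy: \emph{to keep the maximal error at most $\varepsilon$ with probability $1-\alpha$, it is enough to observe}
\[
    N\ge\frac{\log(2M/\alpha)}{2\varepsilon^2(1-\|T\|_\infty)^2}
\]
\emph{independent actions in each state.} For example, take a $16\times12$ grid and the scouting requirement of \cite{VanArem2025}, which is $\varepsilon=0.03$ and $\alpha=0.1$. Then $N\ge4{,}586/(1-\|T\|_\infty)^2$ suffices, whereas the first bound in \eqref{eq:source} asks for about $2.8\cdot10^8/(1-\|T\|_\infty)^2$.

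Here, as in the hypothesis of the theorem, $N$ is the number of observations behind each estimate. The simulations in \cite{VanArem2025} count the events in the whole data set, which are spread unevenly over the states. The guarantee above therefore does not replace their empirical rule for choosing a grid.

\end{document}
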